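# Element-Level Local Privacy: Interactive Euclidean Mean Estimation at Polylogarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Element-level privacy protects each of the $K$ elements of a user's record separately. The standard way to exploit it requires a statistic that depends weakly on every element. We show that, with interaction, no such structure is needed, even without a trusted curator. Let each element take at most $b$ values, let $\varepsilon\le1$, and let $f$ be any map from records to a Euclidean unit ball of any dimension. We give a pure $\varepsilon$-element-level local protocol that estimates the mean of $f$ to root-mean-square error $\alpha$ from $n$ users whenever
$$n\gtrsim\frac{\log^4K\,\log(Kb)\,\log(Kn)}{\varepsilon^2\alpha^4}.$$
With one more logarithmic factor, it minimizes any Lipschitz convex risk over a set of bounded diameter. For $\alpha\le1/10$ and $K(b-1)\ge\alpha^{-4}$, the displayed bound is worst-case optimal up to the factor $\log^4K\log(Kn)$, while user-level local privacy needs order $K\log b/(\varepsilon^2\alpha^4)$ users. Interaction is necessary: for fixed $b$, $\varepsilon$ and $\alpha\le1/2$, mean estimation in $R$ rounds takes $K^{\Theta(1/R)}$ users in the worst case, up to polylogarithmic factors. The lower bounds concern protocols in which each user speaks once. Our protocols are not computationally efficient in general.

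## 1 Introduction

In local differential privacy, users randomize their own data and need not trust the server. The price is a sample size that grows linearly with dimension, whether or not the server interacts with the users [2, 3]. For a finite record space $\mathcal X$, the dimension can be replaced by $\log|\mathcal X|$ [4, 5], but this is still linear in the length of a record.

Such costs led Asi, Duchi and Javidbakht [1] to propose *element-level* privacy. A record is divided into $K$ elements, such as words or web domains, and two records must be hard to distinguish when they differ in one element. Their mechanisms use a trusted curator and add noise proportional to the *element sensitivity*, the most that one element can change a statistic. This helps, for example, when the loss is an average of one term per element. It gives nothing when changing one word can change the whole statistic, as may happen with an embedding of a user's history.

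Does the benefit come from the definition, or from the structure of those examples? For Euclidean mean estimation and convex risk minimization, we show that it comes from the definition, and that it needs no curator. Suppose each element takes at most $b$ values and $\varepsilon\le1$. For every function into a Euclidean unit ball, an interactive local protocol with pure element-level privacy estimates the mean with error of order
$$\log K\cdot\left(\frac{\log(Kb)\log(Kn)}{n\varepsilon^2}\right)^{1/4}.$$
The dimension-free user-level bound of Bassily [4] is $(K\log b\,\log n/(n\varepsilon^2))^{1/4}$. The dependence of the sample size on $K$ thus falls from linear to polylogarithmic.

This gain depends on interaction. We give a function on binary records for which every one-round protocol with constant error needs $\Omega(K/\varepsilon^2)$ users. With $R$ rounds of fresh users, $\Omega(K^{1/R})$ users are necessary, and we match this up to a constant in the exponent and polylogarithmic factors. Both bounds reflect one phenomenon: the more the server knows about the population, the more a user can tell it at the same privacy level.

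Element-level privacy is closely related to attribute privacy [7]. The nearest algorithmic work is that of Ghazi, Kumar, Manurangsi and Steinke [8], in the central model. They obtain logarithmic dependence on $K$ for histograms, but their Euclidean bound for general queries improves on user-level privacy only through the element sensitivity. In the local model, Aliakbarpour et al. [9] estimate the mean of the raw record with coordinate-specific protection. Acharya et al. [10] and Amorino and Gloter [11] study other fine-grained local constraints. For arbitrary functions, we know of no earlier element-level local bound better than the user-level ones.

Interaction is known to help some user-level local problems, including learning, convex optimization and sparse estimation [12, 13, 14]. It does not improve the user-level minimax rate for an unstructured Euclidean mean [2, 3].

Our method adapts several known ideas.

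- Users report a surrogate defined by a strongly convex program, in the spirit of the Lipschitz extensions of Raskhodnikova and Smith [15]. Its penalty is a convexified inverse sensitivity [16].
- The server corrects bias by error feedback [17], which we analyze with a potential like Blackwell's [18]. The final projection is due to Nikolov, Talwar and Zhang [6].
- To obtain pure privacy we use likelihood envelopes, as do Borgs et al. [19] and Fitzsimons [20]. Conversions from approximate to pure privacy for user-level local protocols appear in [21, 4].

The new ingredient is a cascade of surrogates with geometrically decreasing sensitivity. The noisy reports at each level are just accurate enough to remove the bias of the next.

Section 2 defines the model and shows how to turn Gaussian reports into purely private ones. Section 3 develops the estimation and optimization methods, and Section 4 gives the lower bounds. Proofs are in the appendices.

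## 2 Element-level local privacy

### 2.1 Privacy definitions

In [1], the data space is partitioned into $K$ clusters, and the distance between two users counts the clusters in which their data differ. We let $x_k$ encode all of a user's data in cluster $k$, with $x_k=0$ if there are none. We assume there are at most $b$ possibilities per cluster, so that
$$\mathcal X=\{0,\dots,b-1\}^K,\qquad d_{\mathsf{user}}(x,x')=\sum_{k=1}^K\mathbf 1\{x_k\ne x_k'\}.$$
A user's elements may be arbitrarily dependent. Throughout, $K,b\ge2$ and $\varepsilon\in(0,1]$. Norms are Euclidean unless marked, $\mathbb B^d$ is the unit ball of $\mathbb R^d$, and $c,C$ denote positive numerical constants.

**Definition 1.** A randomizer $Q(\cdot\mid x)$ is *$\varepsilon$-element-level private* if $Q(B\mid x)\le e^\varepsilon Q(B\mid x')$ for all events $B$ and all $x,x'$ with $d_{\mathsf{user}}(x,x')\le1$. It is *$\varepsilon$-user-level private* if this holds for all $x,x'$.

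**Definition 2.** An *$R$-round local protocol* divides $n$ users into $R$ fixed batches. Each user in batch $t$ sends one message, drawn from a randomizer applied to that user's record. The server chooses these randomizers using its own randomness and the messages of earlier batches. The protocol is $\varepsilon$-element-level (or user-level) private if all its randomizers are. When $R$ is unspecified we allow $R=n$, which covers all sequentially interactive protocols.

Because each user speaks once, the entire transcript of such a protocol is element-level differentially private in the sense of [1].

Our basic task is to estimate the mean of a known function $f:\mathcal X\to\mathbb B^d$. Two examples show why we allow every $f$.

**Example 1 (Queries about word use).** Let $x_k$ count the uses of word $k$, capped at $b-1$. Let $q_1,\dots,q_d:\mathcal X\to[-1,1]$ be any queries, each of which may involve the whole vocabulary. For $f=(q_1,\dots,q_d)/\sqrt d$, Euclidean error is root-mean-square error across the queries.

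**Example 2 (Learned embeddings).** Let $\phi(x)$ be a unit vector that a fixed network computes from a user's whole history. We may take $f=\phi$, or $f=\phi\phi^\top$ with the Frobenius norm. We may also take the gradient of a $1$-Lipschitz convex loss built on $\phi$. In each case the element sensitivity can be as large as the global sensitivity.

### 2.2 From Gaussian noise to pure privacy

Our estimator is easiest to analyze with Gaussian noise. The following lemma, proved in Appendix A, lets us use that analysis and still obtain pure privacy.

**Lemma 1.** *Let $\beta\in(0,1]$, and let $g:\mathcal X\to\mathbb R^D$ satisfy*
$$\|g(x)-g(x')\|^2\le\eta\,d_{\mathsf{user}}(x,x')\quad\text{for all }x,x',\qquad\text{where }\eta=\frac{\varepsilon^2}{128\log(4K/\beta)}.\tag{1}$$
*There is an $\varepsilon$-element-level private randomizer $Q$ such that, for every $x$, the total variation distance between $Q(\cdot\mid x)$ and $\mathsf N(g(x),I)$ is at most $\beta$.*

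Condition (1) makes the *squared* distance grow at most linearly, so it is stronger than a bound on element sensitivity. In return, the lemma has no dependence on $D$ or $b$.

## 3 Element-level locally private methods

### 3.1 A surrogate with small element sensitivity

Fix $f:\mathcal X\to\mathbb B^d$, and let $\mathcal C$ be the convex hull of $f(\mathcal X)$. For $v\in\mathcal C$, define
$$h_x(v)=\min_\pi\Big\{\sum_{x'}\pi(x')\,d_{\mathsf{user}}(x,x')\ :\ \sum_{x'}\pi(x')f(x')=v\Big\},$$
where $\pi$ ranges over distributions on $\mathcal X$. This is the least expected number of elements that a user must edit to make the expected value of $f$ equal $v$. The function $h_x$ is convex, polyhedral and nonnegative, and $h_x(f(x))=0$.

Given a public center $z\in\mathbb R^d$ and a price $\gamma>0$ per edit, define the *surrogate*
$$V_\gamma(x;z)=\operatorname*{argmin}_{v\in\mathcal C}\Big\{\tfrac12\|v-z\|^2+\gamma h_x(v)\Big\}.\tag{2}$$

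**Lemma 2.** *For all $z,x,x'$, we have $\|V_\gamma(x;z)-V_\gamma(x';z)\|^2\le2\gamma\,d_{\mathsf{user}}(x,x')$.*

See Appendix B.1 for the proof. A user can therefore report the surrogate with noise whose variance per coordinate is proportional to $\gamma$. When $\gamma\approx1/K$, projection onto $\mathcal C$ removes most of this noise.

The surrogate is biased, however. The server can move $z$ to cancel the bias, but measuring the bias seems to require the unknown mean.

The way out is that $z$ need not be accurate in Euclidean norm. With $r$ edits, a user can reach at most $(Kb)^r$ records. Gaussian noise in $z$ of variance about $\gamma/\log(Kb)$ per coordinate is therefore tolerable, however large $d$ is. Averaging polylogarithmically many reports at price $3\gamma$ gives this precision. So each price can be debiased using the one above it, starting from $f$ itself.

### 3.2 Mean estimation

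The following algorithm runs all prices at once.

> **Algorithm 1 (Cascade of surrogates).**
>
> **Require:** a function $f$, a number of levels $J\ge1$, a number of rounds $T$ dividing $n$, and $\eta>0$.
>
> Set $\kappa=\max\{3,K^{1/J}\}$, $\gamma_j=2\kappa^{-j}$ for $0\le j\le J$, and $\tau^2=2(J+1)/\eta$. Set $z_{j,1}=0$ for $1\le j\le J$. Split the users into $T$ equal batches.
>
> **For** $t=1,\dots,T$:
>
> 1. The server publishes $z_{1,t},\dots,z_{J,t}$. These define $V_{0,t}(x)=f(x)$ and $V_{j,t}(x)=V_{\gamma_j}(x;z_{j,t})$ for $j\ge1$.
> 2. Each user in batch $t$, holding $x$, sends $V_{j,t}(x)+\mathsf N(0,\tau^2\gamma_jI)$ for $j=0,\dots,J$, with independent noise.
> 3. The server averages the level-$j$ reports to get $Y_{j,t}$, and sets $z_{j,t+1}=z_{j,t}+Y_{j-1,t}-Y_{j,t}$ for $j\ge1$.
>
> **Return** $\widehat\mu$, the Euclidean projection of $\frac1T\sum_tY_{J,t}$ onto $\mathcal C$.

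Up to a rescaling of its blocks, a message in round $t$ has law $\mathsf N(g_t(x),I)$, where
$$g_t(x)=\big(V_{j,t}(x)/(\tau\sqrt{\gamma_j})\big)_{j=0}^J.$$
Level $0$ satisfies $\|f(x)-f(x')\|^2\le2\gamma_0\,d_{\mathsf{user}}(x,x')$, because $\gamma_0=2$. With Lemma 2, this gives $\|g_t(x)-g_t(x')\|^2\le\eta\,d_{\mathsf{user}}(x,x')$ for any published centers.

The *pure version* of Algorithm 1 takes $\eta$ from (1) with $\beta=1/n^2$. It replaces each draw from $\mathsf N(g_t(x),I)$ by a draw from the randomizer of Lemma 1. Our main result, proved in Appendix B, is the following.

**Theorem 1.** *Let $f:\mathcal X\to\mathbb B^d$ be arbitrary. The pure version of Algorithm 1 is a $T$-round, $\varepsilon$-element-level private local protocol. For every fixed sample $x^{(1)},\dots,x^{(n)}$,*
$$\mathbb E\Big\|\widehat\mu-\frac1n\sum_{u=1}^nf(x^{(u)})\Big\|^2\le\frac{18J}{T}+C\,\frac{K^{1/J}J^3\,T\,\log(Kb)\log(Kn)}{n\varepsilon^2}.$$

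Choosing $T$ gives a guarantee for population means (Appendix B.3).

**Corollary 1.** *Let $\alpha\in(0,1]$ and $J\ge1$, and suppose*
$$n\ge C\,\frac{J^4K^{1/J}\log(Kb)\log(Kn)}{\varepsilon^2\alpha^4}.$$
*For every $f:\mathcal X\to\mathbb B^d$, there is an $\varepsilon$-element-level private local protocol with $\lceil76J/\alpha^2\rceil$ rounds such that $\mathbb E\|\widehat\mu-\mathbb E_Pf\|^2\le\alpha^2$ for i.i.d. records from any distribution $P$. In particular, with $J=\lceil\log K\rceil$, it suffices to have $O(\log K/\alpha^2)$ rounds and*
$$n\ge C\,\frac{\log^4K\,\log(Kb)\log(Kn)}{\varepsilon^2\alpha^4}.\tag{3}$$

Neither the dimension nor the sensitivity of $f$ appears in (3). The number of users is nearly linear in $\log b$, the length of *one element*, and polylogarithmic in the number of elements. Moreover $\widehat\mu\in\mathcal C$, so the estimate is the mean of $f$ under some synthetic distribution of records.

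### 3.3 Convex risk minimization

Let $\Theta\subset\mathbb R^d$ be compact and convex with diameter at most $1$. Assume that each loss $\ell(\cdot;x)$ is convex and has a subgradient $\nabla\ell(\theta;x)\in\mathbb B^d$ at every $\theta\in\Theta$. Other diameters and Lipschitz constants follow by scaling. We wish to minimize $L(\theta)=\mathbb E_P[\ell(\theta;X)]$ from i.i.d. records.

**Theorem 2.** *Under these assumptions, let $\alpha\in(0,1]$ and*
$$n\ge C\,\frac{\log^4K\,\log(Kb)\log(Kn)\log(2/\alpha)}{\varepsilon^2\alpha^4}.$$
*There is an $\varepsilon$-element-level private local protocol whose output $\widehat\theta\in\Theta$ satisfies $\mathbb E L(\widehat\theta)-\min_\Theta L\le\alpha$ for every $P$.*

The method of [1] minimizes a sum of per-element losses. Theorem 2 allows the loss to couple all of a user's elements. Estimating every gradient to accuracy $\alpha$ would give a dependence of $\alpha^{-6}$. In Appendix C we avoid this by multilevel Monte Carlo [22], following its use for gradient methods in [23].

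## 4 Lower bounds

We examine three features of these results: the rate, the use of interaction, and the Euclidean norm. Records are i.i.d., and protocols are as in Definition 2.

### 4.1 Accuracy and granularity

The first bound combines the contraction argument of [2] with Fano's inequality (Appendix D).

**Proposition 1.** *Let $M=K(b-1)$ for element-level privacy and $M=b^K-1$ for user-level privacy. Suppose $\alpha\le1/10$ and $\alpha^2M\ge3$. There is $f:\mathcal X\to\mathbb B^M$ such that every $\varepsilon$-private local protocol with $\mathbb E\|\widehat\mu-\mathbb E_Pf\|^2\le\alpha^2$ for all $P$ has*
$$n\ge c\,\frac{\log(\alpha^2M)}{\varepsilon^2\alpha^4}.$$
*The same bound holds for expected excess risk $\alpha$ with the loss $-\langle\theta,f(x)\rangle$ on $\Theta=\frac12\mathbb B^M$.*

When $K(b-1)\ge\alpha^{-4}$, the numerator has order $\log(Kb)$ at element level and $K\log b$ at user level. In this range, (3) is optimal up to the factor $\log^4K\log(Kn)$.

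### 4.2 Rounds of interaction

Our hard function lists the parity checks of a linear code. The construction uses small-bias sets [24]. Khot and Naor [25] used such quotients of the cube to obstruct metric embeddings.

**Theorem 3.** *Let $K\ge32$ and $m=\lfloor K/32\rfloor$. There is $f:\mathcal X\to\{\pm1/\sqrt m\}^m$ such that every $R$-round, $\varepsilon$-element-level private local protocol with $\mathbb E\|\widehat\mu-\mathbb E_Pf\|^2\le1/4$ for all $P$ has*
$$n\ge R\left[\Big(1+\frac{K}{512\,\varepsilon^2}\Big)^{1/R}-1\right].$$
*This remains true if accuracy is required only for distributions on binary records under which $f(X)$ is constant.*

See Appendix E for the proof. For $R=1$ the bound is $K/(512\varepsilon^2)$. For fixed $b$, the one-round user-level protocol of [4] attains this up to a logarithm. Without interaction, element-level privacy therefore has essentially no worst-case advantage at constant accuracy.

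Now fix $b$, $\varepsilon$ and $\alpha\le1/2$. Apply Corollary 1 with $J=\min\{\lfloor\alpha^2R/77\rfloor,\lceil\log K\rceil\}$, or use [4] if this is zero. Together with Theorem 3, this shows that the worst-case sample size for $R$ rounds is $K^{\Theta(1/R)}$, up to factors polylogarithmic in $K$. For a polylogarithmic number of users, $\Omega(\log K/\log\log K)$ rounds are necessary and $O(\log K)$ are sufficient.

### 4.3 Maximum error

The root-mean-square guarantee in Example 1 cannot be strengthened to hold for every query, with any number of rounds.

**Proposition 2.** *Let $K\ge32$ and $q=\sqrt m\,f$, with $f$ as in Theorem 3. Suppose an $\varepsilon$-element-level private local protocol satisfies $\|\widehat q-\mathbb E_Pq\|_\infty<1/4$ with probability at least $2/3$ for every $P$. Then $n\ge K/(144\varepsilon^2)$.*

The proof is in Appendix E.2.

## 5 Discussion

For Euclidean means and Lipschitz convex risks, the worst-case cost of interactive local privacy is set, up to logarithms, by the length of the protected element. The statistic need not respect the partition into elements.

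The protection remains element-level. In the instance of Theorem 3, any accurate protocol extracts $\Omega(K)$ bits of information. If there are few users, some of them must reveal a great deal about their records as a whole. Whether this is acceptable depends on whether the elements capture what is sensitive.

Two questions remain. First, the program (2) ranges over distributions on $b^K$ records, and Lemma 1 ranges over all sets of elements. We do not know which natural classes of $f$ admit polynomial-time versions. Second, we have not determined the exact logarithmic factors, or the constant in the exponent of the tradeoff between rounds and users.

## Appendix A. Proof of Lemma 1

Let $\varphi_x$ be the density of $\mathsf N(g(x),I)$, and let $\lambda=\varepsilon/4$. For $S\subseteq[K]$, write $x\setminus S$ for $x$ with the elements in $S$ set to $0$. Define, pointwise on $\mathbb R^D$,
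$$u_x=\max_{S}e^{-\lambda|S|}\varphi_{x\setminus S},\qquad p_x=\min_Se^{\lambda|S|}u_{x\setminus S}.$$
These functions are positive and integrable. Let $Q(\cdot\mid x)$ have density $p_x/Z_x$, where $Z_x=\int p_x$.

**Privacy.** Comparing the term for $S$ at $x\setminus\{k\}$ with the term for $S\cup\{k\}$ at $x$ gives
$$u_x\ge e^{-\lambda}u_{x\setminus\{k\}},\qquad p_x\le e^\lambda p_{x\setminus\{k\}}.$$
Applying the first inequality to each $x\setminus S$ inside the minimum also gives $p_x\ge e^{-\lambda}p_{x\setminus\{k\}}$.

If $x$ and $x'$ differ only in element $k$, then $x\setminus\{k\}=x'\setminus\{k\}$. Hence $e^{-2\lambda}\le p_x/p_{x'}\le e^{2\lambda}$. The same bounds hold for $Z_x/Z_{x'}$, so the normalized densities have ratio at most $e^{4\lambda}=e^\varepsilon$.

**Closeness.** We have $\min_Se^{\lambda|S|}\varphi_{x\setminus S}\le p_x\le u_x$. Therefore
$$|p_x-\varphi_x|\le\sum_{S\ne\emptyset}\Big[\big(e^{-\lambda|S|}\varphi_{x\setminus S}-\varphi_x\big)_++\big(\varphi_x-e^{\lambda|S|}\varphi_{x\setminus S}\big)_+\Big].$$
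Each positive part integrates to at most the probability, under one of the two Gaussians, that its log likelihood ratio against the other exceeds $\lambda|S|$. That log ratio has law $\mathsf N(\delta^2/2,\delta^2)$ with $\delta^2\le\eta|S|$. Since $\eta\le\lambda$, the probability is at most
$$\exp\Big(-\frac{(\lambda|S|/2)^2}{2\eta|S|}\Big)=\exp\Big(-\frac{\lambda^2|S|}{8\eta}\Big)=\Big(\frac\beta{4K}\Big)^{|S|}.$$
Summing over $S$ gives $\|p_x-\varphi_x\|_1\le2[(1+\beta/(4K))^K-1]\le\beta$. Thus $|Z_x-1|\le\beta$ and $\|p_x/Z_x-\varphi_x\|_1\le2\beta$, which is the claim. ∎

## Appendix B. Proof of Theorem 1

Privacy follows from Lemmas 1 and 2, as explained before the theorem. For accuracy, we analyze the Gaussian version first. Write $\Lambda=\log(Kb)$.

The objective in (2) is $1$-strongly convex, so its value at any $v\in\mathcal C$ exceeds its value at $V=V_\gamma(x;z)$ by at least $\frac12\|v-V\|^2$. Expanding the squares,
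$$\langle z,v-V\rangle+\tfrac12\|v-V\|^2\le\tfrac12\|v\|^2-\tfrac12\|V\|^2+\gamma\big(h_x(v)-h_x(V)\big).\tag{4}$$
The next lemma, proved in Appendix B.2, charges noise in the center to the cost of editing.

**Lemma 3.** *Define*
$$D_\gamma(w;x)=\max_{x'\in\mathcal X}\Big\{|\langle w,f(x')-f(x)\rangle|-\tfrac\gamma2d_{\mathsf{user}}(x,x')\Big\}.$$

*(i) For every $v\in\mathcal C$, we have $|\langle w,v-f(x)\rangle|\le\frac\gamma2h_x(v)+D_\gamma(w;x)$.*

*(ii) If $W\sim\mathsf N(0,s^2I)$, then $\mathbb E D_\gamma(W;x)\le4\Lambda s^2/\gamma+\gamma$.*

**Decomposing the centers.** Let $\overline V_{j,t}$ be the average of $V_{j,t}(x)$ over batch $t$, and set
$$\nu=\frac{\tau^2T}{n}\le\frac{4JT}{\eta n}.$$
Then $Y_{j,t}=\overline V_{j,t}+\xi_{j,t}$, where the $\xi_{j,t}\sim\mathsf N(0,\nu\gamma_jI)$ are mutually independent. For $1\le j\le J$, define
$$E_{j,t}=\sum_{s\le t}\big(\overline V_{j-1,s}-\overline V_{j,s}\big),\qquad W_{j,t}=\sum_{s<t}\big(\xi_{j-1,s}-\xi_{j,s}\big).$$
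Then $z_{j,t}=E_{j,t-1}+W_{j,t}$, and
$$W_{j,t}\sim\mathsf N\big(0,(t-1)(\kappa+1)\nu\gamma_jI\big).\tag{5}$$
The vectors $E_{j,t-1}$ and $W_{j,t}$ are dependent. We will use only pointwise inequalities and the marginal law (5).

**One round.** Fix a user in batch $t$ with record $x$. Abbreviate
$$v_j=V_{j,t}(x),\qquad\Delta_j=v_{j-1}-v_j,\qquad D_j=D_{\gamma_j}(W_{j,t};x).$$
Lemma 3(i), applied to $v_{j-1}$ and $v_j$, gives
$$-\langle W_{j,t},\Delta_j\rangle\le\tfrac{\gamma_j}2\big(h_x(v_{j-1})+h_x(v_j)\big)+2D_j.$$
Combine this with (4) at level $j$, taking $v=v_{j-1}$:
$$\langle E_{j,t-1},\Delta_j\rangle+\tfrac12\|\Delta_j\|^2\le\tfrac12\|v_{j-1}\|^2-\tfrac12\|v_j\|^2+\tfrac{3\gamma_j}2h_x(v_{j-1})-\tfrac{\gamma_j}2h_x(v_j)+2D_j.$$
Let $\psi_j=\frac12\|v_j\|^2+\frac{\gamma_j}2h_x(v_j)\ge0$. Because $3\gamma_j\le\gamma_{j-1}$, the right side is at most $\psi_{j-1}-\psi_j+2D_j$. Also $\psi_0=\frac12\|f(x)\|^2\le\frac12$. The sum over levels telescopes:
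$$\sum_{j=1}^J\Big(2\langle E_{j,t-1},\Delta_j\rangle+\|\Delta_j\|^2\Big)\le1+4\sum_{j=1}^JD_j.\tag{6}$$

Now average (6) over the batch. The batch average of $\Delta_j$ is $E_{j,t}-E_{j,t-1}$. By Jensen's inequality, the averaged left side is at least $\sum_j(\|E_{j,t}\|^2-\|E_{j,t-1}\|^2)$.

For the right side, the records are fixed, so Lemma 3(ii) and (5) give
$$\mathbb ED_j\le4\Lambda(t-1)(\kappa+1)\nu+\gamma_j.$$
Since $\kappa\ge3$, we have $\sum_{j\ge1}\gamma_j\le1$. Summing over rounds yields
$$\sum_{j=1}^J\mathbb E\|E_{j,T}\|^2\le5T+8J\Lambda(\kappa+1)\nu T^2.$$

**Bias of the last level.** Let $\mu$ be the sample mean of $f$, and let $\overline V=\frac1T\sum_t\overline V_{J,t}\in\mathcal C$. The batches have equal size, so $\mu-\overline V=\frac1T\sum_jE_{j,T}$. By Cauchy–Schwarz,
$$\mathbb E\|\mu-\overline V\|^2\le\frac{5J}T+8J^2\Lambda(\kappa+1)\nu.\tag{7}$$

**Projection.** The output is the projection of $\overline V+\xi$ onto $\mathcal C$, where $\xi=\frac1T\sum_t\xi_{J,t}\sim\mathsf N(0,(\nu\gamma_J/T)I)$. The optimality condition for a projection gives, pointwise,
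$$\|\widehat\mu-\overline V\|^2\le\langle\xi,\widehat\mu-\overline V\rangle\le\max_x\langle\xi,f(x)\rangle+\max_x\langle-\xi,f(x)\rangle.$$
We have $\log|\mathcal X|\le K\Lambda$ and $\gamma_J\le2/K$. The standard bound on Gaussian maxima therefore gives
$$\mathbb E\|\widehat\mu-\overline V\|^2\le2\sqrt{\frac{2\nu\gamma_J\log|\mathcal X|}{T}}\le4\sqrt{\frac{\Lambda\nu}T}\le\frac2T+2\Lambda\nu.$$
Combining this with (7), the Gaussian version satisfies
$$\mathbb E\|\widehat\mu-\mu\|^2\le\frac{14J}T+23\kappa J^2\Lambda\nu\le\frac{14J}T+\frac{92\,\kappa J^3T\Lambda}{\eta n}.$$

**The pure version.** Couple the two versions message by message. While the transcripts agree, Lemma 1 lets the next messages agree except with probability $1/n^2$. The outputs thus differ with probability at most $1/n$.

The squared error is always at most $4$, so its expectation grows by at most $4/n\le4J/T$. Finally, $\kappa\le3K^{1/J}$, and
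$$\frac1\eta=\frac{128\log(4Kn^2)}{\varepsilon^2}\le\frac{384\log(Kn)}{\varepsilon^2}.$$
This proves the theorem. ∎

### B.1 Proof of Lemma 2

The feasible set defining $h_x(v)$ does not depend on $x$. The triangle inequality therefore gives $|h_x(v)-h_{x'}(v)|\le d_{\mathsf{user}}(x,x')$.

Let $V=V_\gamma(x;z)$ and $V'=V_\gamma(x';z)$. Add (4) for $x$ with $v=V'$ to (4) for $x'$ with $v=V$. The result is
$$\|V-V'\|^2\le\gamma\big(h_x(V')-h_{x'}(V')+h_{x'}(V)-h_x(V)\big)\le2\gamma\,d_{\mathsf{user}}(x,x').\qquad∎$$

### B.2 Proof of Lemma 3

For (i), take $\pi$ attaining $h_x(v)$. Then
$$|\langle w,v-f(x)\rangle|\le\sum_{x'}\pi(x')\,|\langle w,f(x')-f(x)\rangle|\le\tfrac\gamma2h_x(v)+D_\gamma(w;x).$$

For (ii), let $\lambda=2\Lambda/\gamma$. Each $\langle W,f(x')-f(x)\rangle$ is a centered Gaussian with variance at most $4s^2$. Hence
$$\mathbb Ee^{\lambda D_\gamma(W;x)}\le2e^{2\lambda^2s^2}\sum_{x'}e^{-\Lambda d_{\mathsf{user}}(x,x')}=2e^{2\lambda^2s^2}\Big(1+\frac{b-1}{Kb}\Big)^K\le2e^{1+2\lambda^2s^2}.$$
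By Jensen's inequality, $\mathbb ED_\gamma(W;x)\le2\lambda s^2+\log(2e)/\lambda$. This is at most $4\Lambda s^2/\gamma+\gamma$, because $\Lambda\ge\log4$. ∎

### B.3 Proof of Corollary 1

Let $T=\lceil76J/\alpha^2\rceil\le77J/\alpha^2$. For large enough $C$, the hypothesis implies $n\ge T$. Run the protocol on $n'=T\lfloor n/T\rfloor\ge n/2$ users.

Their sample mean has mean squared error at most $1/n'\le1/T$. Applying Theorem 1 conditionally on the sample gives
$$\mathbb E\|\widehat\mu-\mathbb E_Pf\|^2\le\frac{38J}T+C'\,\frac{K^{1/J}J^4\log(Kb)\log(Kn)}{n\varepsilon^2\alpha^2}$$
for a numerical constant $C'$. Each term is at most $\alpha^2/2$ when $C$ is large enough. For (3), note that $J=\lceil\log K\rceil$ satisfies $K^{1/J}\le e$ and $J\le3\log K$. ∎

## Appendix C. Proof of Theorem 2

With $C_1$ the constant in (3), set
$$I=\lceil\log_2(4/\alpha)\rceil,\qquad S=10I\,4^I,\qquad N=\Big\lceil\frac{C_1\log^4K\log(Kb)\log(Kn)}{\varepsilon^2}\Big\rceil.$$
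Since $2^I\le8/\alpha$, the hypothesis implies $n\ge54IN16^I$ for large enough $C$.

Fix $\theta$, and let $\mu(\theta)=\mathbb E_P\nabla\ell(\theta;X)$, which is a subgradient of $L$. For $1\le i\le I$, Corollary 1 uses $N16^i$ fresh users to produce $\widehat\mu_i\in\mathbb B^d$ with
$$\mathbb E\|\widehat\mu_i-\mu(\theta)\|^2\le4^{-i}.$$
The estimate $\widehat\mu_0=0$ satisfies the same bound for $i=0$.

**The gradient estimate.** Draw independent coins $B_i\sim\mathsf{Bernoulli}(4^{-i})$ and set
$$G=\sum_{i=1}^I4^iB_i\big(\widehat\mu_i-\widehat\mu'_{i-1}\big).$$
Here $\widehat\mu'_{i-1}$ has the law of $\widehat\mu_{i-1}$. All runs use distinct users, and the runs in term $i$ are performed only if $B_i=1$.

The expectation telescopes to $\mathbb EG=\mathbb E\widehat\mu_I$. Hence $\|\mathbb EG-\mu(\theta)\|\le2^{-I}$ and $\|\mathbb EG\|\le1$. The terms are independent, and each has second moment at most $4^i(2^{-i}+2^{1-i})^2=9$. Thus $\mathbb E\|G\|^2\le1+9I\le10I$.

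**Optimization.** Run $S$ steps of projected stochastic gradient descent with stepsize $(10IS)^{-1/2}$, using a fresh estimate $G_s$ at each iterate $\theta_s$. Let $\theta^\star$ minimize $L$. The usual telescoping of $\|\theta_s-\theta^\star\|^2$ gives
$$\mathbb E\sum_{s=1}^S\langle G_s,\theta_s-\theta^\star\rangle\le\sqrt{10IS}.$$
By convexity and the bias bound, the average iterate has expected excess risk at most
$$\sqrt{10I/S}+2^{-I}=2^{1-I}\le\alpha/2.$$

**The number of users.** The server draws all the coins in advance. The number of steps with $B_i=1$ is binomial with mean $S4^{-i}\ge10I$. By Chernoff's inequality, some count exceeds twice its mean with probability at most $Ie^{-10I/3}\le2^{-I}\le\alpha/4$.

In that event, the server contacts nobody and returns any point of $\Theta$. Excess risk is always in $[0,1]$, so this adds at most $\alpha/4$ to its expectation. Otherwise, the number of users is at most
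$$\sum_{i=1}^I2S4^{-i}\cdot2N16^i\le54IN16^I\le n.$$
Each user speaks at most once, through an $\varepsilon$-element-level private randomizer. ∎

## Appendix D. Proof of Proposition 1

Let $\mathcal A$ consist of the $M$ records at distance $1$ from the zero record (element level), or of all $M$ nonzero records (user level). In both cases, each randomizer satisfies
$$\Big|\frac{dQ(\cdot\mid a)}{dQ(\cdot\mid0)}-1\Big|\le e^\varepsilon-1\qquad\text{for }a\in\mathcal A.$$
Let $f(a)=e_a$, a standard basis vector of $\mathbb R^{\mathcal A}$, and let $f=0$ outside $\mathcal A$.

Put $s=\lfloor1/(100\alpha^2)\rfloor\ge1/(200\alpha^2)$ and $m=\lfloor M/s\rfloor\ge\max\{256,\alpha^2M\}$. Choose $s$ disjoint subsets of $\mathcal A$ of size $m$. Draw $a_i$ uniformly from the $i$th subset, independently over $i$, and let
$$P_a=\frac12\delta_0+\frac1{2s}\sum_{i=1}^s\delta_{a_i}.$$
The mean $\mu_a=\frac1{2s}\sum_ie_{a_i}$ has $\|\mu_a\|^2=1/(4s)$.

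Let $Z$ be the transcript, including the server's randomness. Let $P_a^{(i)}$ be $P_a$ with $a_i$ replaced by $0$. For any randomizer, the message laws under $P_a$ and $P_a^{(i)}$ differ by $(Q(\cdot\mid a_i)-Q(\cdot\mid0))/(2s)$. The second law dominates $\frac12Q(\cdot\mid0)$. Their $\chi^2$-divergence, and hence their KL divergence, is therefore at most
$$\frac{(e^\varepsilon-1)^2}{2s^2}\le\frac{3\varepsilon^2}{2s^2}.$$
The distribution $P_a^{(i)}$ does not depend on $a_i$. The chain rule and the independence of the $a_i$ give
$$I(a_i;Z)\le I(a_i;Z\mid a_{-i})\le\frac{3n\varepsilon^2}{2s^2}.$$

Suppose $n\le s^2\log m/(12\varepsilon^2)$, and let $p_i$ be the posterior distribution of $a_i$. By Fano's inequality,
$$\mathbb E\|p_i\|^2\le\mathbb E\|p_i\|_\infty\le\frac{I(a_i;Z)+\log2}{\log m}\le\frac14.$$
So the posterior mean $\widetilde\mu=\mathbb E[\mu_a\mid Z]$ satisfies $\mathbb E\|\widetilde\mu\|^2\le1/(16s)$.

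Every estimator then has average squared error at least
$$\mathbb E\|\mu_a\|^2-\mathbb E\|\widetilde\mu\|^2\ge\frac3{16s}>\alpha^2.$$
Likewise, every $\widehat\theta\in\frac12\mathbb B^M$ has average excess risk at least
$$\tfrac12\big(\|\mu_a\|-\mathbb E\|\widetilde\mu\|\big)\ge\frac1{8\sqrt s}>\alpha.$$
Both tasks thus require $n>s^2\log m/(12\varepsilon^2)$, which gives the claim. ∎

## Appendix E. Proof of Theorem 3

Choose $H\in\mathbb F_2^{m\times K}$, with columns $H_k$, such that
$$\frac1K\sum_{k=1}^K(-1)^{\langle a,H_k\rangle}\le\frac14\qquad\text{for all nonzero }a\in\mathbb F_2^m.\tag{8}$$
Such a matrix exists: by Hoeffding's inequality, a uniformly random one fails with probability at most $2^me^{-K/32}<1$. Condition (8) implies that $H$ has rank $m$.

For binary $x$, let $f_i(x)=(-1)^{(Hx)_i}/\sqrt m$, and extend $f$ arbitrarily to the other records. For $v\in\mathbb F_2^m$, let $P_v$ be uniform on $\{x\in\{0,1\}^K:Hx=v\}$. Under $P_v$, the vector $f(X)$ is constant.

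Given a randomizer $Q$, let $Q_v$ be the message law under $P_v$. Let $\overline Q=\mathbb E_vQ_v$ for uniform $v$, and define $r_y(v)=\frac{dQ_v}{d\overline Q}(y)$. We prove the following in Appendix E.1.

**Lemma 4.** *If $Q$ is $\varepsilon$-element-level private, then $\mathbb E_vr_y(v)=1$ and $\mathbb E_vr_y(v)^2\le1+\varepsilon^2$ for $\overline Q$-almost every $y$.*

By Jensen's inequality and Lemma 4,
$$\mathbb E_v\exp\big(D_{\rm kl}(Q_v\|\overline Q)\big)\le\mathbb E_v\int r_y(v)^2\,d\overline Q(y)\le e^{\varepsilon^2}.$$
The Donsker–Varadhan inequality then gives, for every distribution $\pi$ on $\mathbb F_2^m$,
$$\mathbb E_{v\sim\pi}D_{\rm kl}(Q_v\|\overline Q)\le D_{\rm kl}(\pi\|\mathsf{Uni})+\varepsilon^2.\tag{9}$$

**Information gained in a round.** Draw $V$ uniformly, and draw the records i.i.d. from $P_V$. Let $Z_t$ consist of the server's randomness and the messages through round $t$. Write $I_t=I(V;Z_t)$, so that $I_0=0$.

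Given $V$ and $Z_{t-1}$, the $n_t$ messages of round $t$ are independent. Their conditional mutual information with $V$ is therefore at most the sum of their expected divergences from the corresponding laws $\overline Q$.

Apply (9) to each message, with $\pi$ the posterior of $V$ given $Z_{t-1}$. Since $\mathbb ED_{\rm kl}(\pi\|\mathsf{Uni})=I_{t-1}$, we obtain
$$I_t-I_{t-1}\le n_t(I_{t-1}+\varepsilon^2).$$
Iterating, and using the inequality of arithmetic and geometric means,
$$I_R+\varepsilon^2\le\varepsilon^2\prod_{t=1}^R(1+n_t)\le\varepsilon^2(1+n/R)^R.\tag{10}$$

**Information needed.** Estimate each bit of $V$ from the sign of the corresponding coordinate of $\widehat\mu$. Each mistake contributes at least $1/m$ to the squared error, so the expected fraction of mistakes is at most $1/4$. Fano's inequality and concavity of the binary entropy $\mathsf h$ give
$$I_R\ge m\big(\log2-\mathsf h(1/4)\big)\ge\frac m8\ge\frac K{512}.$$
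Substituting into (10) proves the theorem. ∎

### E.1 Proof of Lemma 4

The first claim follows from the definition of $\overline Q$. Flipping element $k$ maps $P_v$ to $P_{v+H_k}$. So, for almost every $y$, the function $r=r_y$ satisfies
$$e^{-\varepsilon}r(v)\le r(v+H_k)\le e^\varepsilon r(v)\qquad\text{for all }v,k.$$
Consequently,
$$r(v)^2+r(v+H_k)^2\le2\cosh(\varepsilon)\,r(v)\,r(v+H_k).$$
Let $\widehat r(a)=\mathbb E_v[r(v)(-1)^{\langle a,v\rangle}]$ and $\sigma^2=\sum_{a\ne0}\widehat r(a)^2$. Average over $v$ and $k$, and use Parseval's identity and (8):
$$1+\sigma^2\le\cosh(\varepsilon)\sum_a\widehat r(a)^2\cdot\frac1K\sum_k(-1)^{\langle a,H_k\rangle}\le\cosh(\varepsilon)\Big(1+\frac{\sigma^2}4\Big).$$
For $\varepsilon\le1$, we have $\cosh\varepsilon-1\le0.55\varepsilon^2$ and $1-\frac14\cosh\varepsilon\ge0.6$. Hence $\sigma^2\le\varepsilon^2$. ∎

### E.2 Proof of Proposition 2

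Let $P^{(0)}$ be uniform on $\{0,1\}^K$. For $1\le i\le m$, let $P^{(i)}$ have density $1+q_i/2$ with respect to $P^{(0)}$. The means of $q$ under these distributions are $0$ and $e_i/2$.

For any randomizer, the message has law $\overline Q$ under $P^{(0)}$. Under $P^{(i)}$, it has density $1+\widehat r_y(e_i)/2\ge1/2$ with respect to $\overline Q$. Bounding KL divergence by $\chi^2$-divergence, the divergence of the first law from the second is at most $\frac12\int\widehat r_y(e_i)^2\,d\overline Q(y)$. By Lemma 4, these bounds sum over $i$ to at most $\varepsilon^2/2$.

By the chain rule under $P^{(0)}$, there is an $i$ for which the KL divergence between the two transcript laws is at most $n\varepsilon^2/(2m)$. Accuracy forces their total variation distance to be at least $1/3$, so Pinsker's inequality makes the divergence at least $2/9$. Thus $n\ge4m/(9\varepsilon^2)\ge K/(144\varepsilon^2)$. ∎
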